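# ASYMPTOTIC SAMPLE SIZES OF SEQUENTIAL ELIMINATION PROCEDURES WHEN SEVERAL NORMAL MEANS TIE FOR BEST

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Consider $k\ge2$ normal populations $\Pi_1,\dots,\Pi_k$ with variance 1 and unknown means $\mu_i$, ordered as $\mu_{[1]}\le\dots\le\mu_{[k]}$. One of them is to be selected subject to the requirement of Bechhofer [1]:

(PCS1) If $\mu_{[k]}-\mu_{[k-1]}\ge\delta$, then $\Pi_{[k]}$ is selected with probability at least $P^*$.

Put $\varepsilon=(1-P^*)/(k-1)$ and $T=2\delta^{-2}\log(1/\varepsilon)$. Let $H_i$ be the number of observations taken on $\Pi_i$, and let $H=\sum H_i$. We study $E(H)/T$ as $\varepsilon\to0$. Whenever $k\to\infty$ as well, the limit in $\varepsilon$ is taken first.

Jennison, Johnstone and Turnbull [6] (hereafter JJT) added adaptive sampling to the elimination method of Paulson [9]. For their procedures they proved $\liminf E(H)/T\ge F(\mu)$, where

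$$F(\mu)=\min_{d_i>0}\Big\{\sum_i d_i:\ \frac1{d_i}+\frac1{d_{[k]}}\le\frac1{\tau_i},\ i\ne[k]\Big\},\qquad \tau_i=\frac{\delta^2}{(\mu_{[k]}-\mu_i+\delta)^2}.\tag{1.1}$$

They attained this bound when the best population is unique. They remarked, without proof, that it is not sharp when there is a tie, and left that case open. Ties govern the worst case of the bound, since $F$ takes its maximum $k+2\sqrt{k-1}$ at equal means.

The same constant appears in later work on best arm identification, which follows Chernoff [2] and Garivier and Kaufmann [4]. Suppose the selected mean must be within $\delta$ of the best, with probability $P^*$, for every $\mu$. Degenne and Koolen [3] showed that $F(\mu)$ is then the optimum over all procedures, ties included. Their procedure is not an elimination procedure. They also gave numerical evidence that rules which follow an estimated optimal allocation can fail where that allocation is not unique. The optimality theorems of Garivier and Kaufmann [5] and of Jourdan, Degenne and Kaufmann [7] assume, respectively, a regular configuration and a unique best population. To our knowledge the cost of adaptive elimination at a tie has not been determined.

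Section II defines the procedures. In Section III we show that elimination attains $F(\mu)$ *if and only if at most two populations tie for best*. The remark of JJT is thus correct for three or more tied populations and incorrect for two.

Section IV contains the main result. At equal means the best elimination procedures need $k+(\frac14+o(1))k/\log k$ units of $T$ as $k\to\infty$, and the same expansion holds for their minimax sample size. The term $2\sqrt{k-1}$ is therefore too small by a factor of order $\sqrt k/\log k$. We also show that, at equal means, the heuristic square root rule of JJT is worse than vector at a time sampling by a factor which is unbounded in $k$.

In Section V we allow arbitrary procedures satisfying PCS1. They cannot go below $\frac{16}{27}F(\mu)$, and this fraction is attained at five equal means.

The position at equal means is as follows.

| Procedures | Asymptotic value of $E(H)/T$ | Source |
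|---|---|---|
| Best under PCS1 ($k\ge3$) | $k+1/(k-2)$ | Theorem 5.1 |
| The bound $F$ | $k+2\sqrt{k-1}$ | [6] |
| Best elimination ($k\to\infty$) | $k+(\frac14+o(1))k/\log k$ | Theorems 4.2, 4.3 |
| Best vector at a time elimination | $2k$ | [6] |
| Square root rule ($k$ large) | at least $ck^{5/4}/\sqrt{\log k}$ | Theorem 4.4 |

We do not find the exact elimination constant for fixed $k$ when three or more populations tie.

## II. ELIMINATION PROCEDURES

### 2.1 *Definitions*

Observations are taken one at a time, and "time" means their total number. The sampling rule may be randomized. If $\Pi_i$ currently has $n_i$ observations with mean $\bar X_i$, the *pooled* statistics are

$$t_{ij}=\frac{n_in_j}{n_i+n_j},\qquad Z_{ij}=t_{ij}(\bar X_i-\bar X_j).$$

Both are zero if either count is zero. We treat both types of procedure considered by JJT.

* A *pooled procedure* uses these statistics with any adaptive sampling rule.
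* A *multistage procedure* fixes the number and order of the observations in each stage before that stage begins, and skips those due on eliminated populations. The pooled statistics are computed separately within each stage, including the current incomplete one. Their sums over the stages are used as $t_{ij}$ and $Z_{ij}$.

In either case a surviving $\Pi_i$ eliminates a surviving $\Pi_j$ as soon as $Z_{ij}>g(t_{ij})$, where $g=g_\varepsilon$ takes values in $[0,\infty]$. Several eliminations may occur at once. The last survivor is selected.

The function $g$ must satisfy the criterion of JJT. Let $B$ be a Brownian motion with drift $-\delta$, and let $\rho=\inf\{t\ge\frac12:|B(t)|>g(t)\}$. The criterion is

$$P\{\rho<\infty,\ B(\rho)\ge0\}\le\varepsilon.\tag{2.1}$$

An *elimination procedure* is a procedure of either type which satisfies (2.1). A *family* contains one procedure for each small $\varepsilon$.

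We use two results of JJT.

* In a multistage procedure, $Z_{ij}=B_{ij}(t_{ij})$ for a Brownian motion $B_{ij}$ with drift $\mu_i-\mu_j$ ([6], Section 3.1).
* The boundary $g(t)=\delta(\sqrt{T't}-t)^+$ of Schwarz [11] satisfies (2.1) for some $T'$ with $T'/T\to1$ ([6], Theorem 3.3).

All eliminations made at one time involve the population just sampled, so they cannot form a cycle. Hence the chain leading from any population to its eliminator, then to that population's eliminator, and so on, ends at the selected population.

We write the sum of the first $n$ observations on $\Pi_i$ as $n\mu_i+\sqrt T\,W_i(n/T)$, where the $W_i$ are independent standard Brownian motions. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

### 2.2 *Preliminary Results*

LEMMA 2.1. *Fix $\mu$, $C$ and $\zeta>0$. With probability tending to 1 as $\varepsilon\to0$, uniformly over elimination procedures, every elimination of a $\Pi_j$ by a $\Pi_i$ up to time $CT$ has*

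$$\mu_i\ge\mu_j\qquad\text{and}\qquad t_{ij}\ge(1-\zeta)\,T\delta^2/(\mu_i-\mu_j+\delta)^2.$$

*Proof.* If $B(\rho)<0$, then $B$ returns to zero with probability $e^{2\delta B(\rho)}$. This is also the likelihood ratio of drift $\delta$ to drift $-\delta$. By symmetry and (2.1), $E\{e^{2\delta B(\rho)};\rho<\infty,B(\rho)<0\}\le\varepsilon$. Hence

$$P\{B(t)>g(t)\text{ for some }t\ge\tfrac12\}\le2\varepsilon.\tag{2.2}$$

Applied at a single $t\ge\frac12$, this gives $g(t)\ge z\sqrt t-\delta t$, where $\bar\Phi(z)=2\varepsilon$ and so $z\sim\delta\sqrt T$.

Positive values of $t_{ij}$ are at least $\frac12$. Uniformly up to time $CT$,

$$Z_{ij}=(\mu_i-\mu_j)t_{ij}+\sqrt{t_{ij}}\;o_P(\sqrt T).$$

This follows from the law of the iterated logarithm, applied to $B_{ij}$ in the multistage case and to the two sample means in the pooled case. An elimination therefore requires $(\mu_i-\mu_j+\delta)\sqrt{t_{ij}}\ge(1-o_P(1))\delta\sqrt T$. Then $t_{ij}$ is of order $T$, and $Z_{ij}>0$ forces $\mu_i\ge\mu_j$. ∎

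By (2.2), a multistage procedure designed with $\varepsilon/2$ in place of $\varepsilon$ satisfies PCS1 exactly. This change affects none of our limits.

We next split the data on a pair into a difference and a total, as in Robbins and Siegmund [10]. Suppose $\mu_i=\mu_j$, fix $p\in[0,1]$, and define

$$R=\frac{Z_{ji}}{\sqrt T}-pW_j\Big(\frac{n_j}T\Big)+(1-p)W_i\Big(\frac{n_i}T\Big),\qquad U=\frac{p^2n_j+(1-p)^2n_i-t_{ij}}T.$$

For a stage with $a$ observations on $\Pi_i$ and $b$ on $\Pi_j$, put $q=a/(a+b)$ and $v=(a+b)/T$. Let $\sqrt T\,V$ be the sum of these $a+b$ observations, centered at their true mean. Direct calculation gives

$$R=\sum_{\text{stages}}(q-p)V,\qquad U=\sum_{\text{stages}}(q-p)^2v.\tag{2.3}$$

For a pooled procedure (2.3) holds with a single term. The identity for $U$ does not involve the means. With $p=n_i/(n_i+n_j)$ it shows that $t_{ij}\le n_in_j/(n_i+n_j)$ always.

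LEMMA 2.2. *In a multistage procedure, let $R^\circ$ and $U^\circ$ be the contributions of the completed stages to (2.3). Fix $\theta,y>0$ and a constant $c$. Each of the following holds with probability at least $1-e^{-y}$, for as long as $\Pi_i$ and $\Pi_j$ both survive.*

(i) *$R^\circ\le y/\theta+\theta U^\circ/2$ at all times.*

(ii) *$R^\circ+cV\le y/\theta+\theta(U^\circ+c^2v)/2$ throughout one designated stage. Here $V$ and $v$ are the running values for that stage, which may be designated using the information available when it is planned.*

*Proof.* Given the past and the plan of a stage, the value of $q$ for the whole stage is fixed, and the planned centered observations on the pair are independent standard normal variables. So $\exp(\theta R^\circ-\theta^2U^\circ/2)$ is a martingale indexed by stages. If one of the pair is eliminated, we complete that stage's term with the planned observations and then freeze the process. We also freeze it on entering an infinite stage.

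For (ii), stop this martingale at the start of the designated stage and continue it with the factor $\exp(\theta cV-\theta^2c^2v/2)$. Both assertions follow from the maximal inequality for nonnegative martingales. ∎

## III. A FIXED NUMBER OF POPULATIONS

Let $M$ be the set of indices with the largest mean. Formula (1.1) may be written

$$F(\mu)=\min_N\Big\{N+\sum_{i\ne[k]}\frac{\tau_iN}{N-\tau_i}\Big\},\qquad N>\tau_{[k-1]}.$$

The function in braces is strictly convex. Its minimizer $N^*$ satisfies

$$\sum_{i\ne[k]}\Big(\frac{\tau_i}{N^*-\tau_i}\Big)^2=1.\tag{3.1}$$

### 3.1 *A Strict Lower Bound When Three or More Populations Tie*

THEOREM 3.1. *Every family of elimination procedures has $\liminf E(H)/T\ge F(\mu)$. If $|M|\ge3$, the lower limit exceeds $F(\mu)$ by at least a positive amount which depends only on $\mu$ and $\delta$.*

For multistage procedures the first assertion is Theorem 3.2 of JJT. We include the argument because we need its cases of equality.

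*Proof.* Fix $C>F$ and work on $\{H\le CT\}$, omitting events whose probability tends to zero. Let $d_i=H_i/T$, and let $h$ be an index maximizing $d_i$. By Lemma 2.1, each eliminated $\Pi_i$ with $i\ne h$ satisfies

$$1/d_i+1/d_h\le(1+o(1))/\tau_i.$$

Means do not decrease along a chain of eliminators. So the selected population belongs to $M$, and it eliminates a population with mean $\mu_{[k-1]}$. If it is not $\Pi_h$, it satisfies the same inequality with $\tau_{[k-1]}\ge\tau_h$ in place of $\tau_i$. Comparison with (1.1) gives $H/T\ge F-o_P(1)$, which proves the first assertion.

Let $|M|\ge3$ and suppose the second assertion fails. Then $E(H)/T\to F$ along some sequence of procedures with $\varepsilon\to0$, and so $H/T\to F$ in probability. By compactness and the uniqueness of $N^*$, we have $h\in M$ with probability tending to 1, and in probability

$$d_h\to N^*,\qquad d_i\to n^*=N^*/(N^*-1)\quad(i\in M\setminus\{h\}).$$

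By (3.1), $N^*\ge1+\sqrt2$, so $n^*<2<N^*$.

Two members of $M\setminus\{h\}$ have $t_{ij}/T\le n^*/2+o_P(1)$, so neither eliminates the other. At least one member $i$ of this set is not selected, and it must be eliminated by $\Pi_h$. At that moment $t_{hi}/T\ge1-o_P(1)$. Since $1/n^*+1/N^*=1$, it follows that

$$n_i/T\to n^*,\qquad n_h/T\to N^*,\qquad t_{hi}/T\to1.$$

Apply (2.3) with $j=h$ and $p=1/N^*$. Then $U\to0$ in probability, and Lemma 2.2(i) gives $R^\circ\le o_P(1)$.

The term $(q-p)V$ from the current stage, which is the only term in the pooled case, is also $o_P(1)$. Indeed, if $v\ge\sqrt U$, then $|q-p|\le U^{1/4}$ and $V=O_P(1)$. If $v<\sqrt U$, then $V$ is the sum of an increment of $W_i$ and an increment of $W_h$, over intervals in $[0,C]$ shorter than $\sqrt U$. Consequently

$$0<Z_{hi}/\sqrt T\le W_h(N^*)/N^*-W_i(n^*)/n^*+o_P(1).$$

But the event that $W_j(n^*)>0$ and $W_j(N^*)<-1$ for all $j\in M$ has a fixed positive probability. This is a contradiction. ∎

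### 3.2 *Optimal Procedures When at Most Two Populations Tie*

A two-way tie costs nothing, because the heavily sampled population need not be the one selected. It is enough that it meets its rival last.

*Elimination Rule.* Use the Schwarz boundary of Section 2.1.

*Sampling Rule.* In stage one take $\lceil\sqrt T\rceil$ observations on each population. Let $\Pi_h$ and $\Pi_{h'}$ be the survivors with the largest and second largest sample means. Let $\hat\tau_i$ and $\hat d_i$ be given by (1.1) at the survivors' sample means, and put $\zeta=T^{-1/8}+2|T'/T-1|$.

In stage two take a block of $\lceil(1+\zeta)\hat d_iT\rceil$ observations on each $\Pi_i$ in turn, beginning with $\Pi_h$ and ending with $\Pi_{h'}$. In stage three sample a vector at a time.

THEOREM 3.2. *For this family, $E(H)/T\to F(\mu)$ whenever $|M|\le2$.*

*Proof.* We have $\sum\hat d_i\le2k$, and almost surely stage three lasts at most $\lceil2T'\rceil$ vectors. Thus $H/T$ is bounded. Also $\sum\hat d_i\to F$ in probability. By Theorem 3.1 it suffices to show that, with probability tending to 1, the experiment ends by the end of stage two.

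With such probability there is no elimination in stage one, $h\in M$, and $M\subseteq\{h,h'\}$. By Lemma 2.1 only $\Pi_{h'}$ can eliminate $\Pi_h$, and it cannot do so before its own block.

Suppose $\Pi_i$ and $\Pi_h$ both survive until the block of $\Pi_i$ is complete. Then

$$t_{hi}\ge(1+\zeta)\hat\tau_iT,\qquad \hat\tau_i=\tau_i+O_P(T^{-1/4}),\qquad Z_{hi}=(\mu_h-\mu_i)t_{hi}+O_P(\sqrt T).$$

If $\mu_i<\mu_h$, the choice of $\zeta$ gives $Z_{hi}>g(t_{hi})$ with probability tending to 1. If $\mu_i=\mu_h$, then $i=h'$ and it gives $t_{hi}>T'$. In that case $g(t_{hi})=0$ and one of the last two populations is eliminated. ∎

## IV. MANY EQUAL MEANS

Put $\ell=\log k$. For fixed $\eta>0$,

$$P\{W_j(t)\le\sqrt{2(1+\eta)\ell t}\ \text{ for all }j\le k,\ \tfrac12\le t\le k^2\}\to1\quad\text{as }k\to\infty.\tag{4.1}$$

To see this, cover $[\frac12,k^2]$ by $O(\ell)$ intervals whose endpoints have ratio $1+\eta/2$. By the maximal inequality, each index and interval contribute at most $k^{-(1+\eta)/(1+\eta/2)}$ to the probability of failure.

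### 4.1 *An Asymptotic Lower Bound*

A population lying $x$ standard errors above the common mean can only be eliminated by an opponent whose own errors are favorable. The next lemma shows that, even with $k-1$ opponents to choose from, this needs about $Tx^2/(2\ell)$ extra observations.

LEMMA 4.1. *Let the means be equal and fix $x>0$. For every family of elimination procedures and every $i$,*

$$\limsup_{\varepsilon\to0}P\Big\{H\le2kT,\ \Pi_i\text{ is eliminated},\ \frac{H_i}T\le1-\ell^{-2}+\frac{x^2}{2\ell}\Big\}\le\Phi(x)+o(1)$$

*as $k\to\infty$, where the term $o(1)$ depends only on $k$ and $x$.*

*Proof.* Fix $\eta\in(0,1)$. On the event in question, consider the moment when some $\Pi_j$ eliminates $\Pi_i$. By Lemma 2.1 we may assume $t_{ij}/T\ge1-\ell^{-2}$. Write $d=H_i/T$ and take $p=0$ in (2.3). Then

$$U=d-t_{ij}/T\le x^2/(2\ell),\qquad W_i(d)<R.$$

We claim that, outside an event of probability $o(1)$,

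$$W_i(d)\le(1+\eta)^2x+2\eta.\tag{4.2}$$

Since $|d-1|=O(1/\ell)$ and $\eta$ is arbitrary, the lemma then follows from the continuity of $W_i$.

*Pooled procedures.* Put $d'=n_j/T$. Since $Z_{ji}>0$, (4.1) gives

$$W_i(d)<dW_j(d')/d'\le\sqrt{2(1+\eta)\ell d^2/d'}.$$

For large $k$ we have $d^2/d'=UH_i/t_{ij}\le(1+\eta)U$. This proves (4.2).

*Multistage procedures.* Put $\gamma=\ell^{-2}$, $\theta=2\ell/x$ and $y=(1+\eta)\ell$. Call a stage *long* if its plan has at least $\gamma T$ observations on $\Pi_i$.

Apply Lemma 2.2(i) for every $j\ne i$. Apply Lemma 2.2(ii) for every $j\ne i$, for each of the first $\lceil2/\gamma\rceil+1$ long stages, and for each $c$ which is either zero or a power of $1+\eta$ in $[\gamma/(2k),1]$. The total probability of failure is $O(k\ell^3e^{-y})=o(1)$.

We may also assume that $W_i(t)$ and all the processes $B_{ji}(Tt)/\sqrt T$ vary by at most $\eta$ over every interval of length $\gamma$ in $[0,2]$. This fails with probability $O(k\gamma^{-1}e^{-\eta^2/(16\gamma)})=o(1)$.

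Suppose $\Pi_i$ has received fewer than $\gamma T$ observations in the current stage. Then $n_i/T$ and $t_{ij}/T$ have each increased by less than $\gamma$ in this stage, so

$$R\le R^\circ+2\eta\le y/\theta+\theta U/2+2\eta\le(1+\eta)x+2\eta.$$

Otherwise the current stage is long. It is one of those listed above, because $d\le2$ for large $k$. Moreover $q\ge\gamma/(2k)$. Choose a listed $c\in[q,(1+\eta)q]$ if $V\ge0$, and $c=0$ if $V<0$. Then

$$R\le R^\circ+cV\le y/\theta+\theta(1+\eta)^2U/2\le(1+\eta)^2x.$$

In both cases (4.2) holds. ∎

THEOREM 4.2. *At equal means, every family of elimination procedures satisfies*

$$\liminf_{\varepsilon\to0}\frac{E(H)}T\ge k+\Big(\frac14-o(1)\Big)\frac k{\log k}$$

*as $k\to\infty$, where the term $o(1)$ depends only on $k$.*

*Proof.* Fix $K>0$ and take $2\ell\ge K^2$. If $H\le2kT$, put

$$Y_i=\min\{K^2,\ 2\ell(H_i/T-1+\ell^{-2})^+\}.$$

Otherwise put $Y_i=K^2$. In a completed experiment every population takes part in an elimination. So by Lemma 2.1, with probability tending to 1 as $\varepsilon\to0$,

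$$H/T\ge k-k\ell^{-2}+\sum_iY_i/(2\ell).$$

Only one population escapes elimination. Hence Lemma 4.1 gives, for $0<x<K$,

$$\liminf_{\varepsilon\to0}\sum_iP(Y_i>x^2)\ge k\{\bar\Phi(x)-o(1)\}-1.$$

Multiply by $2x$, integrate, and use Fatou's lemma to obtain

$$\liminf_{\varepsilon\to0}\frac{E(H)}T\ge k+\frac k{2\ell}\Big\{\int_0^K2x\bar\Phi(x)\,dx-o(1)\Big\}.$$

The integral tends to $\frac12$ as $K\to\infty$. ∎

### 4.2 *A Procedure Which Attains the Bound*

The proof suggests sacrificing a small fraction of the populations in order to produce opponents with high sample means. For large $k$ put

$$\kappa=\ell^{-1/4},\quad J=\lceil\ell^{1/2}\rceil,\quad r=\lfloor k/\ell^3\rfloor,\quad u_s=(s\kappa)^2/(2\ell)\quad(1\le s\le J).$$

Let $m_s=\lceil(1+u_s)T\rceil$, and let $N_s$ be the least integer with $m_sN_s/(m_s+N_s)\ge T$. As $\varepsilon\to0$ we have $N_s/T\to1+1/u_s$ and $m_s/N_s\to u_s$. In particular $m_s<2T<N_s$ for large $k$ and $T$.

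*Elimination Rule.* Take $g(t)=\infty$ for $t<T$ and $g(t)=0$ for $t\ge T$.

*Sampling Rule.* Choose at random $J$ disjoint groups of $r$ populations. Call their members *probes* and the other populations *ordinary*. In round $s=1,\dots,J$, first bring every surviving ordinary population up to $m_s$ observations. Then take $N_s$ observations on each probe of group $s$, one probe after another. After round $J$, bring the surviving ordinary populations up to $\lceil2T\rceil$ observations.

The order is fixed in advance, so there is only one stage, and the procedure is of both types. Each pair is decided by a fixed sample comparison with $t_{ij}\ge T$. Since $\bar\Phi(\delta\sqrt T)\le\varepsilon/2$, both (2.1) and PCS1 hold. Almost surely a single population remains at the end of the plan.

THEOREM 4.3. *For this family, as $k\to\infty$,*

$$\limsup_{\varepsilon\to0}\ \sup_\mu\frac{E_\mu(H)}T\le k+\Big(\frac14+o(1)\Big)\frac k{\log k}.$$

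*Proof.* All costs below are in units of $T$ and in the limit $\varepsilon\to0$. The probes cost at most $r\sum_s(1+1/u_s)=O(k\ell^{-3/2})$.

A probe of group $s$ reaches $t_{ij}\ge T$ with all the surviving ordinary populations at once, on its last observation. It then either eliminates all of them or is itself eliminated. Thus, while an ordinary population survives, no earlier probe remains and the current probe receives all of its $N_s$ observations. It follows that an ordinary $\Pi_i$ survives round $s$ only if its sample mean is at least that of every probe in group $s$.

All but $k/\ell^2+1$ of the populations have at least $k/\ell^2$ others whose true means are no smaller. The exceptions, if ordinary, cost $O(k/\ell^2)$ in total. Let $\Pi_i$ not be an exception, and condition on its being ordinary.

The number of probes in group $s$ with $\mu_j\ge\mu_i$ is hypergeometric with mean at least $r/\ell^2$. By Chebyshev's inequality it exceeds $k/\ell^6$, except with probability $O(\ell^5/k)$. Fix $\eta\in(0,1)$. The largest standardized error among that many probes exceeds $(1-\eta)\sqrt{2\ell}$, except with probability $O(1/k)$.

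For $\Pi_i$ to survive, its own standardized error must be at least $\sqrt{m_s/N_s}$ times this maximum. Its probability $\pi_s$ of surviving round $s$ therefore satisfies, in the limit and uniformly in $\mu$,

$$\pi_s\le\bar\Phi((1-\eta)s\kappa)+O(\ell^5/k).$$

Its expected cost is at most

$$1+u_1+\sum_{s<J}(u_{s+1}-u_s)\pi_s+\pi_J\le1+\frac1{2\ell}\Big\{\int_0^\infty2x\bar\Phi((1-\eta)x)\,dx+o(1)\Big\}.$$

Here we used $\kappa\to0$ for the Riemann sum and $J\kappa\ge\ell^{1/4}$ for the last term. The integral equals $\frac12(1-\eta)^{-2}$. Sum over $i$ and let $\eta\to0$. ∎

At equal means the infinite part of the boundary may be replaced by $\delta T$. This adds at most $\varepsilon^4$ to the probability in (2.1), and the new boundary is reached with probability tending to zero.

### 4.3 *The Square Root Sampling Rule*

The heuristic rule of JJT ([6], Section 3.5) uses pooled statistics and starts with one observation on each population. Let $k_\nu$ be the number of survivors at time $\nu$, and call the survivor with the largest sample mean the *leader*. If some other survivor has $n_j<n_{\rm leader}/\sqrt{k_\nu-1}$, one such population is sampled. Otherwise the leader is sampled.

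JJT report that this rule is nearly optimal, and asymptotically better than vector at a time sampling, in all configurations. Their sample size formulae assume a unique best population. The conclusion does not extend to equal means.

THEOREM 4.4. *There is an absolute constant $c>0$ such that, for all sufficiently large $k$ and any boundaries satisfying (2.1), the square root rule at equal means has*

$$\liminf_{\varepsilon\to0}E(H)/T\ge c\,k^{5/4}/\sqrt{\log k}.$$

The proof shows that a fixed fraction of the populations take the lead, and that each keeps it for a long time on average. We treat a spell as leader as a first passage time, as Li, Fan and Hong [8] do for greedy sampling.

*Proof.* Call $t=n_i/T$ the *size* of $\Pi_i$ and $W_i(t)/t$ its *level*. Sample means are ordered as the levels are.

Call $\Pi_i$ an *anchor* if

$$W_i(t)<-t\ \text{ on }[\tfrac15,\tfrac14],\qquad W_i(t)>-t\ \text{ on }[\tfrac12,\infty),\qquad W_i(t)\ge2\ \text{ on }[\tfrac34,\tfrac45].$$

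This has a positive probability, which we denote by $5\alpha$.

Call $\Pi_i$ a *climber* if its level exceeds $-1$ at every multiple of $1/T$ in $[\beta,\frac34]$. As $T\to\infty$, the upper limit of the probability of this is at most $P\{W_i(t)\ge-t\text{ on }[\beta,\frac34]\}$. Fix $\beta<\frac15$ so small that the latter is below $\alpha/2$.

We may assume $P(H>k^2T)\le k^{-1/2}$, since otherwise $E(H)/T\ge k^{3/2}$. Let $G$ be the event that

1. $H\le k^2T$;
2. there are at least $4\alpha k$ anchors and at most $\alpha k-1$ climbers;
3. $W_i(t)\le2\sqrt{\ell t}$ for all $i$ and $1\le t\le k^2$;
4. both populations in every elimination have size above $\frac78$.

By the law of large numbers, (4.1) and Lemma 2.1, $\limsup_{\varepsilon\to0}P(G^c)\to0$ as $k\to\infty$.

Let $\sigma$ be the smallest size of a survivor. It never decreases. Put $\sigma_0=\beta\sqrt\alpha/2$. *Phase one* lasts while $\sigma<\sigma_0$ and $k_\nu>\alpha k$. *Phase two* follows it and lasts while $k_\nu>\alpha k$. We analyze the two phases on $G$.

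*Phase one.* The leader is sampled only at a size of at most $\sqrt k\,\sigma$, and another population only at a size below the leader's. By induction all sizes are at most $\sqrt k\,\sigma+1/T\le(\sqrt k+1)\sigma$. So in phase one a population other than the leader is sampled only at a size below $2\sigma_0/\sqrt\alpha=\beta$.

Say that an anchor *passes* when it is sampled at the last size at which its level is at most $-1$. That size lies in $[\frac15,\frac12)$. An anchor $\Pi_i$ which passes in phase one is therefore the leader, and at that moment every survivor has level at most $-1$. Afterwards the level of $\Pi_i$ exceeds $-1$. Before another anchor can pass in phase one, $\Pi_i$ must be eliminated by some $\Pi_j$ with level above $-1$ and size above $\frac78$.

Between the passing and the elimination of $\Pi_i$, the population $\Pi_j$ can be sampled at a level of at most $-1$ only if its size is below $\beta$. Hence $\Pi_j$ had size below $\beta$ when $\Pi_i$ passed, and $\Pi_j$ is a climber. It is now too large to play this role for a later anchor.

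Thus at most $\alpha k$ anchors pass in phase one. The others, at least $3\alpha k$ of them, have size below $\frac12$ and survive. So phase two begins with $\sigma\ge\sigma_0$.

*Phase two.* Put $A=\sigma_0\sqrt{\alpha k-1}$ and $x=2\sqrt{\ell/A}$. For large $k$ we have $A\ge1$ and $1/k\le x\le1$. Call a survivor *high* if its level exceeds $x$.

A population other than the leader is now sampled only when the leader's size exceeds $A$. By property 3, no survivor is then high. So whenever some survivor is high, the leader is sampled.

Let $\nu_0$ be the first time in phase two at which no survivor is high. No anchor passes in phase two before $\nu_0$. From $\nu_0$ to the end of the phase at most one survivor is high, since only the sampled population changes level. A high survivor is then the leader. It cannot be eliminated, and it is sampled without interruption until it ceases to be high or the phase ends.

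Put $t_0=\lceil3T/4\rceil/T$. Let $I_i$ be the indicator that $\Pi_i$ reaches size $t_0$ in phase two, after $\nu_0$, with $W_i(t_0)\ge2$. At least $2\alpha k$ of the anchors which did not pass in phase one are eliminated by the end of phase two. Each of these has $I_i=1$. So $\sum I_i\ge2\alpha k$ on $G$.

*The cost.* Define

$$L_i=\inf\{u\ge0:\ W_i(t_0+u)-W_i(t_0)\le xu-1\}.$$

These variables are independent, with mean $1/x$ and variance $1/x^3$. Each $L_i$ is independent of $I_i$, which depends on $W_i$ only through its values on $[0,t_0]$.

If $I_i=1$, the level of $\Pi_i$ exceeds $x$ at all sizes in $[t_0,t_0+L_i)$. On $G$ this implies $L_i\le A$, and at most one of these spells is cut short by the end of phase two. Hence $H/T\ge\sum I_iL_i-A$ on $G$.

Since $E(\sum L_i)^2\le2k^2/x^2$, the Cauchy–Schwarz inequality gives

$$\frac{E(H)}T\ge\frac{2\alpha kP(G)}x-\frac kx\sqrt{2P(G^c)}-A.$$

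For large $k$ and small $\varepsilon$ this is at least $\alpha k/x$, which is of order $k^{5/4}/\sqrt\ell$. ∎

## V. PROCEDURES NOT BASED ON ELIMINATION

We now allow any sampling, stopping and selection rules. The general theory of [3] expresses the optimum for such problems as the value of a game. The contribution of the next theorem is the sharp comparison with $F$.

THEOREM 5.1. *Consider families of procedures which satisfy* PCS1.

(i) *For every $k$ and $\mu$, $\liminf E(H)/T\ge\frac{16}{27}F(\mu)$.*

(ii) *If $\mu_{[k]}-\mu_{[k-1]}\ge\delta$, then $\liminf E(H)/T\ge F(\mu)$.*

(iii) *At equal means with $k\ge3$, the smallest possible value of $\liminf E(H)/T$ is $(k-1)^2/(k-2)$. For $k=5$ this equals $\frac{16}{27}F(\mu)$.*

*Proof.* We use the likelihood ratio argument of [6, Theorem 2.2]. Let $\lambda$ be a vector of means in which $\Pi_j$ is best by at least $\delta$. For fixed $C$ and $\zeta>0$,

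$$P_\mu\Big\{H\le CT,\ \Pi_j\text{ is not selected},\ \sum_iH_i(\mu_i-\lambda_i)^2\le(1-\zeta)\delta^2T\Big\}\to0.\tag{5.1}$$

Indeed, this event has probability at most $(k-1)\varepsilon$ under $\lambda$. On it, the log likelihood ratio of $\mu$ to $\lambda$ is at most $(1-\zeta)\log(1/\varepsilon)+O_P(\sqrt T)$.

We take $C>F$, work on $\{H\le CT\}$, and write $\theta_j=\mu_{[k]}-\mu_j+\delta$.

(i) For $b\in[0,\theta_j]$ take $\lambda_j=\mu_{[k]}-b+\delta$, and $\lambda_i=\min(\mu_i,\mu_{[k]}-b)$ for $i\ne j$. The sum in (5.1) is at most $H_j(\theta_j-b)^2+(H-H_j)b^2$. The minimum of this over $b$ is $\theta_j^2Hw_j(1-w_j)$, where $w_j=H_j/H$.

Apply (5.1) on a fine finite grid of values of $b$, and put $D=H/((1-2\zeta)T)$. With probability tending to 1, every unselected $\Pi_j$ has

$$\tau_j\le Dw_j(1-w_j).\tag{5.2}$$

Set $N=9D/16$, and $d_j=9Dw_j/8$ for the unselected populations. Since $9-(8+16w)(1-w)=(4w-1)^2\ge0$,

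$$\frac1{d_j}+\frac1N=\frac{8+16w_j}{9Dw_j}\le\frac1{Dw_j(1-w_j)}\le\frac1{\tau_j}.$$

These numbers are feasible in (1.1) with the selected index in place of $[k]$. That replacement cannot lower the minimum, because $\tau_{[k]}=1$ is the largest of the $\tau_i$. Hence $F\le9D/16+9D/8=27D/16$. Let $\zeta\to0$.

(ii) For $j\ne[k]$ put $p_j=\tau_j/N^*$. Take $\lambda_{[k]}=\mu_{[k]}-p_j\theta_j$ and $\lambda_j=\lambda_{[k]}+\delta$, and leave the other means unchanged. By (3.1), $N^*\ge2\tau_{[k-1]}$, so

$$p_j\theta_j=\delta\sqrt{\tau_j}/N^*\le\theta_{[k-1]}/2\le\mu_{[k]}-\mu_{[k-1]}.$$

Thus $\Pi_j$ is best by $\delta$ under $\lambda$. Under $\mu$, $\Pi_{[k]}$ is selected with probability tending to 1, and (5.1) gives

$$p_j^2H_{[k]}+(1-p_j)^2H_j\ge(1-\zeta)\tau_jT.$$

Divide by $(1-p_j)^2$ and sum over $j\ne[k]$. By (3.1) the left side becomes $H$. The right side becomes $(1-\zeta)FT$, since the minimizer in (1.1) satisfies $p_j^2d_{[k]}+(1-p_j)^2d_j=\tau_j$.

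(iii) Some unselected population has $w_j\le1/(k-1)\le\frac12$. So (5.2) gives $D\ge(k-1)^2/(k-2)$.

To attain this value, put $\zeta=T^{-1/4}$ and take $\lceil(1+\zeta)^2T(k-1)/(k-2)\rceil$ observations on each of $\Pi_2,\dots,\Pi_k$. Select $\Pi_1$ if none of these sample means exceeds the average of the other $k-2$ by $\delta\zeta/(1+\zeta)$ or more. Otherwise take $\lceil2T\rceil$ new observations on every population and select the largest new mean.

If $\Pi_j$ with $j\ge2$ is best by at least $\delta$, the first step selects $\Pi_1$ with probability at most $\bar\Phi(\delta\sqrt T)\le\varepsilon/2$. Whenever some population is best by at least $\delta$, the second step errs with probability at most $(k-1)\varepsilon/2$. So PCS1 holds.

At equal means the second step is needed with probability tending to zero, and $E(H)/T\to(k-1)^2/(k-2)$. For $k=5$ this limit is $16/3$, while $F=9$. ∎

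The procedure in (iii) selects a population which it has never observed. Its saving comes from the freedom that PCS1 leaves inside the indifference zone. By [3], no saving over $F$ is possible if the selected mean must be within $\delta$ of the best, with probability $P^*$, for every $\mu$.
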